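# The Cost of Orientability for Topological Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing topological neural networks (TNNs) can fail to tell a cylinder from a Möbius strip. A common remedy is to compute on tuples of cells, and pairs of cells already separate this example. Eitan et al. (2025) left open whether their networks on pairs capture orientability and homology in general. We show that they do not, and that *no network of fixed order does*, even on closed connected triangulated manifolds.

We also determine how many cell variables a network needs to decide orientability. The answer is $\Theta(\log d)$ for triangulated $d$-manifolds, $\Theta(d)$ for regular cell $d$-manifolds, and exactly $4$ for regular cell surfaces. In terms of the number $N$ of cells, the first two answers are $\Theta(\log\log N)$ and $\Theta(\sqrt N)$. The same bounds hold for computing the homology of these manifolds.

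## 1 Introduction

The separation power of graph neural networks is usually measured by the Weisfeiler–Leman (WL) hierarchy, or equivalently by counting logic and pebble games (Cai et al., 1992; Hella, 1996). TNNs extend message passing to cell and combinatorial complexes (Bodnar et al., 2021; Hajij et al., 2022). One of their aims is to use the topology of the input, and orientability and Betti numbers of manifolds are now benchmark targets (Ballester et al., 2025).

Eitan et al. (2025) proved that message passing misses both invariants. They proposed multi-cellular networks (MCN), which are complete when their order is unbounded. They also proposed a scalable variant on pairs of cells (SMCN), which separates the cylinder from the Möbius strip. Their Section 6.1 leaves open how far SMCN captures homology and orientability. We settle this by answering a more general question: *what order does a network need to decide orientability?*

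Our starting point is Akbari et al. (2026). They observe that a TNN aggregates over pairs of cells, a neighbor and a mediating cell, and they model higher-order TNNs by a counting pebble game played on cells. They remark that global invariants escape any single formula of the associated logic. This does not answer our question. Connectivity also escapes any single formula, yet three variables separate every connected complex from every disconnected one. We need two manifolds on which Duplicator survives forever.

Earlier work suggests that this is difficult, because manifolds are rigid. Five pebbles identify a graph cellularly embedded in an oriented surface (Grohe & Verbitsky, 2006). De Santis et al. (2026) reduce this to the optimal four. In both works the orientation is part of the input.

Rigidity also blocks a direct use of the Cai–Fürer–Immerman (CFI) construction. CFI gadgets have local symmetries, whereas an automorphism of a connected manifold that fixes one flag is trivial. Triangulations add a second obstacle: a single pebbled simplex can break many two-element symmetries at once.

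We overcome the first obstacle by letting each CFI variable act on the whole manifold, through its own directions. We overcome the second by storing the variable as the *sign of a permutation* of a large set, which a few subsets cannot reveal.

### 1.1 Contributions

- **Section 3.** *Game.* We give a criterion for hiding an orientation twist from Spoiler. It yields two surfaces with 42 cells, only one of them orientable, that three variables cannot separate.
- **Section 4.** *Cell manifolds.* We defeat $k$ variables in dimension $O(k)$, using $O(k^2)$ cells (Theorem 4.1).
- **Section 5.** *Triangulations.* We defeat $k$ variables with triangulated manifolds of dimension $O(k9^k)$ (Theorem 5.1).
- **Section 6.** *Tightness.* Matching upper bounds give our main result (Corollary 6.2):

| Variables needed for orientability | Dimension $d$ | At most $N$ cells |
|---|---|---|
| Triangulated manifolds | $\Theta(\log d)$ | $\Theta(\log\log N)$ |
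| Regular cell manifolds | $\Theta(d)$, and $4$ for $d=2$ | $\Theta(\sqrt N)$ |

## 2 Background

This section fixes the inputs, the networks and the game.

**Complexes.** A *complex* is a finite regular CW complex, presented by its cells, their ranks and the face order $\le$. Isomorphisms are isomorphisms of these ranked posets. A complex is a *combinatorial complex* (CC) if $x\le y$ holds exactly when every vertex of $x$ is a vertex of $y$. Simplicial complexes are CCs.

A *$d$-manifold* is a complex whose space is a closed connected manifold of dimension $d\ge2$. It is *triangulated* if the complex is simplicial. A *flag* is a maximal chain of cells. We use the following standard facts about a $d$-manifold $X$.

- Every flag has one cell of each rank $0,\dots,d$.
- Each cell of a flag can be replaced by exactly one other cell, given its neighbors in the flag.
- Such replacements connect all flags.
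- $H_d(X;\mathbb Q)$ is $\mathbb Q$ if $X$ is orientable, and $0$ otherwise.

**Networks with $k$ variables.** We count index variables, as Geerts & Reutter (2022) do for graphs. A *term* over the cell variables $x_1,\dots,x_k$ is built from the atoms $\mathrm{rk}(x_i)$, $[x_i=x_j]$ and $[x_i\le x_j]$ by two operations:

1. apply an arbitrary function to finitely many terms;
2. form the multiset of values of a term as one or more variables range over all cells.

Variables may be reused. A *$k$-variable network* is a term without free variables. Depth, width and precision are unrestricted.

The usual adjacencies are three-variable terms, so message-passing TNNs use three variables. The same holds for SMCN, whose layers update a pair of cells from pairs sharing an entry with it. For $k\ge2$, folklore $k$-WL on cells uses $k+1$ variables, and the $k$-CCWL test of Akbari et al. (2026) uses at most $k+2$. An MCN of bounded tensor order uses a bounded number.

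**Pebble game.** We use the bijective form of the game (Hella, 1996). A *$k$-system* between $X$ and $Y$ is a nonempty family $\mathcal P$ of sets $p\subseteq X\times Y$ with $|p|\le k$, such that:

- $\mathcal P$ is closed under subsets;
- every $p\in\mathcal P$ preserves ranks, and preserves and reflects $=$ and $\le$;
- for $p\in\mathcal P$ with $|p|<k$, some bijection $h:X\to Y$ satisfies $p\cup\{(x,h(x))\}\in\mathcal P$ for all $x$.

We write $X\equiv_kY$ if a $k$-system exists. Two successive bijections match pairs of cells, so they answer a pair move in the game of Akbari et al. (2026). We do not use the equivalence theorems of that paper, only the following standard fact.

**Lemma 2.1.** *$X\equiv_kY$ if and only if every $k$-variable network has the same value on $X$ and $Y$.*

The proof is in Appendix A.

For a class $\mathcal C$ of manifolds, let $\omega(\mathcal C)$ be the least $k$ such that no orientable member is $k$-equivalent to a non-orientable one. With fewer variables, a single pair defeats all networks. With $\omega(\mathcal C)$ variables, for every size bound some network decides orientability on all members up to that size: it combines finitely many separating networks.

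## 3 Hiding a Twist

We first isolate the part of the CFI argument that we need. It follows the cops-and-robber treatment of Dawar & Richerby (2007).

A graph $H$ is *$q$-robust* if every set $Z$ of at most $q$ vertices can be assigned a component $C(Z)$ of $H-Z$, with $C(Z')\subseteq C(Z)$ whenever $Z\subseteq Z'$. Such an assignment is a haven (Seymour & Thomas, 1993).

A *chord graph* is a simple graph formed by the cycle $1,2,\dots,2n$ and a perfect matching $M$ of $n$ *chords*. Indices are taken modulo $2n$, and $a(t)$ denotes the chord at $t$. Simplicity gives $a(t)\ne a(t-1)$. For example, $K_4$ is a $3$-robust chord graph.

**Lemma 3.1.** *For every $q\ge1$ there is a $q$-robust chord graph with $O(q)$ chords.*

> **Twist families.** Let $X_b$, for $b\in\mathbb F_2^{V(H)}$, be complexes on a common ranked set of cell names. Give each name $c$ a *location* $\lambda(c)\subseteq V(H)$ of size at most $w$. This is a *$k$-twist family of width $w$* if the following hold.
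>
> **(T1)** Whether $c\le c'$ in $X_b$ depends only on the restriction of $b$ to $\lambda(c)\cup\lambda(c')$.
>
> **(T2)** Take any $b$, any set of fewer than $k$ cells, and any edge $uv$ of $H$ with both ends outside their locations. Then some location-preserving isomorphism $X_b\to X_{b+1_u+1_v}$ fixes these cells.

**Proposition 3.2.** *For a $k$-twist family of width $w$ over a $wk$-robust graph, $X_0\equiv_kX_{1_r}$ for some vertex $r$.*

**Proof sketch.** Duplicator keeps the twist in the component assigned to the pebbled locations. By (T1) it is invisible there. By (T2) she can move it without disturbing a pebble. Full proofs of both statements are in Appendix B.

In each of our constructions, $X_b$ is a manifold and

$$X_b\text{ is orientable}\iff\sum_vb_v=0.\tag{1}$$

**Example 3.3 (two surfaces).** Let $H=K_4$ on $\mathbb Z_3\cup\{*\}$, and let $P=\{p\in\mathbb F_2^3:p_0+p_1+p_2=0\}$. For $i\in\mathbb Z_3$, $p\in P$ and $\alpha,\beta\in\mathbb F_2$, the complex $X_b$ has the following cells.

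- A vertex $(p,i)$, and a *rim edge* from $(p,i)$ to $(p,i+1)$.
- A *rung* $(i,\alpha,\beta)$, joining the two vertices $(p,i)$ with $p_i=\alpha+[i=0]\,b_*$.
- An octagon $(i,\beta)$. Its boundary consists of the four rim edges between levels $i$ and $i+1$, together with the rungs $(i,\alpha,\beta)$ and $(i+1,\alpha,\beta+\alpha+b_{i+1})$ for both values of $\alpha$.

There are 12 vertices, 24 edges and 6 faces. Appendix B shows that these complexes are surfaces, satisfy (1), and form a $3$-twist family of width one. Hence the orientable surface of genus four and the sphere with eight cross-caps have $3$-equivalent cell structures.

## 4 Regular Cell Manifolds

We arrange spheres along the cycle of a chord graph and join consecutive spheres by two tubes. Each chord owns two coordinates. The first selects a tube. The second is reflected in one of the tubes, and a shared coordinate $0$ compensates for this reflection. The cells are coarse enough that each records the signs of only a few coordinates.

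> **Box 1: The cell manifold $X_b$.** Let $I$ be an ordered set of $d\ge2n+1$ coordinates containing $\{0\}\cup(M\times\{1,2\})$. Put $i_t=(a(t),1)$. Let $\Sigma$ partition the unit sphere $S^{d-1}\subset\mathbb R^I$ according to the index and sign of the last nonzero coordinate.
>
> **Hubs.** For each $t$, take a copy of the unit sphere in $\mathbb R^I\times\mathbb R$, with points $(x,z)$. It is covered by four balls,
> $$Q^{\rm out}_{t,\varepsilon}=\{z\ge0,\ \varepsilon x_{i_t}\ge0\},\qquad Q^{\rm in}_{t,\varepsilon}=\{z\le0,\ \varepsilon x_{i_{t-1}}\ge0\},\qquad\varepsilon=\pm1.$$
> Hub $t$ is the union of their boundaries. A cell of the hub records the signs, in $\{-,0,+\}$, of $z$, $x_{i_t}$ and $x_{i_{t-1}}$. It also records the index and sign of the last nonzero remaining coordinate, if there is one.
>
> **Gates.** Gate $t$ consists of two tubes $S^{d-1}\times[0,1]$, indexed by $\varepsilon=\pm1$. Each has the product cell structure of $\Sigma$ and the interval subdivided at $1/2$.
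>
> **Gluing.** Let $\tau^b_{t,\varepsilon}$ multiply coordinate $(a(t),2)$ by $\varepsilon$ and coordinate $0$ by $\varepsilon(-1)^{b_t}$. For $(x,z)\in\partial Q^{\rm out}_{t,\varepsilon}$, put $u=x-\varepsilon z\,e_{i_t}$. In tube $\varepsilon$, glue $(u,0)$ to $(x,z)$, and glue $(u,1)$ to $(\tau^b_{t,\varepsilon}x,-z)\in\partial Q^{\rm in}_{t+1,\varepsilon}$.

**Theorem 4.1.** *There is a constant $c$ such that, for all $k\ge1$ and $d\ge ck$, there are $d$-manifolds $X\equiv_kY$ with $O(kd)$ cells, where $X$ is orientable and $Y$ is not. With $O(kd^2)$ cells, both can be taken to be CCs.*

**Proof sketch.** Both matrices of gate $t$ have determinant $(-1)^{b_t}$, which gives (1). Reflecting coordinate $0$ in one hub moves a twist along a cycle edge. To move it along a chord, we reflect the chord's first coordinate everywhere and its second coordinate between its two ends. A cell notices this only if it lies next to one of those ends or records one of those coordinates. The full proof is in Appendix C.

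## 5 Triangulated Manifolds

A barycentric subdivision destroys the previous examples, since one of its simplices encodes a whole flag. We therefore replace each coordinate of a chord by a block of $s$ indices, and each reflection by a transposition in that block.

The building block is the boundary $\Diamond$ of the cross-polytope over a set $F$ of size $d+1$. Its vertex set is $F\times\{0,1\}$, and its simplices are

$$(A\times\{1\})\cup(B\times\{0\}),\qquad A,B\subseteq F\text{ disjoint and not both empty}.$$

We name a facet by its set $A$. Connected sums of cross-polytopes are a familiar source of triangulations (Klee & Novik, 2016). We use them in the following form.

> **Box 2: Wirings.** A *wiring* is a finite connected graph with directed edges and no loops. Each edge $\eta:u\to v$ has a *port* $p_\eta\subseteq F$ at $u$, a port $q_\eta\subseteq F$ at $v$, and a permutation $\tau_\eta$ of $F$. The ports at each node are distinct, and $|p_\eta|+|q_\eta|$ is odd.
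>
> Its complex has a copy $\Diamond_u$ for each node $u$, with the facets named by the ports removed. For each edge $\eta$, add new vertices $(\eta,i)$ for $i\in F$. For disjoint $A,B\subseteq F$ with $\emptyset\ne A\ne F$, add the *tail* and *head* simplices
> $$\{(\eta,i):i\in A\}\cup\{(u,i,[i\in p_\eta]):i\in B\},$$
> $$\{(\eta,i):i\in A\}\cup\{(v,\tau_\eta i,[\tau_\eta i\in q_\eta]):i\in B\}.$$
> The two coincide when $B=\emptyset$.

The next wiring has one connection for each ordering of a block. Trees choose this ordering one element at a time.

> **Box 3: The triangulated manifold $X_b$.** Let $s$ be odd, and let $F\supseteq\{+,-\}\cup(M\times\{1,2\}\times[s])$. There is a hub node $h_t$ for each $t$. Gate $t$, with $a=a(t)$, consists of two trees and the bridges between them.
>
> **Trees.** The left tree is rooted at $h_t$ and the right tree at $h_{t+1}$. The nodes of each are the repetition-free words over $[s]$, with the empty word as root. The edge from a word to its extension by $j$ has $p=\{(a,1,j)\}$, $q=\emptyset$ and $\tau=\mathrm{id}$. The leaves are the permutations $\pi$ of $[s]$, written as $\pi(1)\cdots\pi(s)$.
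>
> **Bridges.** An edge leads from the left leaf $\pi$ to the right leaf $\pi$, with $p=\{a\}\times\{1\}\times[s]$ and $q=\{+,-\}$. Its permutation acts on $\{a\}\times\{2\}\times[s]$ by $\pi$ if $t$ is the smaller end of $a$, and by $\pi^{-1}$ otherwise. It exchanges $+$ and $-$ exactly when $\operatorname{sgn}(\pi)(-1)^{b_t}=-1$. It fixes everything else.

**Theorem 5.1.** *Suppose a $k$-robust chord graph has $n$ chords, and let $d\ge2n(9^{k-1}+2)+1$. Then there are triangulated $d$-manifolds $X\equiv_kY$ with $2^{O(d\log d)}$ simplices, where $X$ is orientable and $Y$ is not.*

**Proof sketch.** Every bridge of gate $t$ has sign $(-1)^{b_t}$, which gives (1). Any transposition of a chord's index set $[s]$ moves a twist along that chord. Away from the chord's two gates, a simplex splits $[s]$ into at most nine classes. For $s>9^{k-1}$, some transposition therefore fixes $k-1$ given simplices. The full proof is in Appendix D.

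## 6 Matching Upper Bounds

The upper bounds use the classical idea of fixing one flag and propagating from it, which also underlies the surface results cited in the introduction. What matters here is how cheaply a flag can be fixed.

**Theorem 6.1.** *Let $X$ be a $d$-manifold with $N$ cells, and let $Y$ be any complex. Then $X\equiv_kY$ implies $X\cong Y$ in each of the following cases:*

1. *$k\ge d+3$;*
2. *$X$ is triangulated and $k\ge\lceil\log_2(d+2)\rceil+2$;*
3. *$d=2$, $X$ is not a sphere, and $k\ge4$;*
4. *$k\ge3\sqrt N+2$.*

**Proof sketch.** Once a flag is determined, two spare pebbles determine every cell. A flag has $d+1$ cells. In a simplex, logarithmically many faces suffice to give the vertices distinct binary codes. On a surface, two edges at a suitable corner suffice. For the last case, we cut the face poset at the ranks with at most $\sqrt N$ cells and treat the pieces in turn. The full proof is in Appendix E.

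**Corollary 6.2.** *The number $\omega$ of variables needed to decide orientability is:*

1. *exactly $4$ on surfaces;*
2. *between $\log_9d-O(\log\log d)$ and $\lceil\log_2(d+2)\rceil+2$ on triangulated $d$-manifolds;*
3. *$\Theta(d)$ on all $d$-manifolds, and also on those that are CCs;*
4. *$\Theta(\log\log N)$ on triangulated manifolds with at most $N$ simplices;*
5. *$\Theta(\sqrt N)$ on all manifolds with at most $N$ cells.*

*The same bounds hold for determining rational homology, integral homology or homeomorphism type. In particular, SMCN, MCN of fixed order, and $k$-CCWL for fixed $k$ express neither orientability nor homology, even on triangulated manifolds.*

**Proof.** The lower bounds are Example 3.3, Theorem 4.1, and Theorem 5.1 combined with Lemma 3.1. For the last two items, take the smallest permitted $d$. This gives $2^{2^{O(k)}}$ simplices and $O(k^2)$ cells, respectively.

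The upper bounds are Theorem 6.1. For surfaces, apply it to the non-orientable member of a pair. For item 4, note that a triangulated $d$-manifold has at least $2^d$ simplices.

Our pairs differ in $H_d(\cdot\,;\mathbb Q)$, so the lower bounds extend to the other invariants. So do the upper bounds, since equivalent manifolds are then isomorphic or are both $2$-spheres. ∎

**Limitations.** The surfaces of Example 3.3 have parallel edges, so they are not CCs. We leave open whether three variables suffice on *triangulated* surfaces. We do not determine the leading constants in the other bounds, and we do not treat planarity, which Eitan et al. also ask about.

The lower bounds concern networks that receive unsigned incidence. They do not cover signs, identifiers or random features. Indeed, a manifold is non-orientable exactly when its orientation double cover is connected. Three variables therefore suffice if the input contains both orientations of each top cell and their coherent adjacencies.

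## 7 Conclusion

No fixed increase in order removes the orientability and homology blind spots of TNNs. The required order grows logarithmically with the dimension for triangulations, and linearly for regular cell complexes. Orientation signs are determined by the face poset up to a choice for each cell, but networks of bounded order cannot recover their effect. An architecture meant to detect orientability in all dimensions should receive this information as input.

## Appendix Overview

Appendix A relates networks to the game. Appendix B proves the twist criterion and verifies the surface example. Appendices C and D prove the two general lower bounds, and Appendix E proves the upper bounds.

## A Networks and the Game

**Proof of Lemma 2.1.** Let $\mathcal P$ be a $k$-system. We show by induction that a term has equal values under two assignments of its free variables whenever the assigned pairs form a member of $\mathcal P$. Atoms and function applications are immediate.

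If a term aggregates over $m$ variables, it has at most $k-m$ free variables. Using the extension property $m$ times gives a bijection $X^m\to Y^m$ whose extended assignments lie in $\mathcal P$. By induction, the two multisets agree. Since $\emptyset\in\mathcal P$, all networks agree.

Conversely, suppose all networks agree. Let $\mathcal P$ consist of the sets of $j\le k$ pairs on which all terms with free variables among $x_1,\dots,x_j$ agree. Variables can be permuted, so the order of the pairs is irrelevant and $\mathcal P$ is closed under subsets. It contains $\emptyset$, and the atoms give the preservation condition.

Let $j<k$. The complexes are finite, so one term, formed as a tuple of finitely many terms, separates any two $(j+1)$-tuples that some term separates. Aggregating it over $x_{j+1}$ gives equal multisets at every position of size $j$. Matching equal values gives the required bijection. ∎

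## B Twist Families

**Proof of Lemma 3.1.** There is $\delta>0$ such that, for all large $n$, some simple $4$-regular graph $G$ on $n$ vertices has at least $\delta|S|$ edges leaving every set $S$ with $|S|\le n/2$ (Bollobás, 1988). Take such an $n=O(q)$ with $n>q+4q/\delta$.

Deleting at most $q$ vertices from $G$ leaves a component with more than $n/2$ vertices. Otherwise, summing the expansion bound over the components would give $\delta(n-q)\le4q$.

The graph $G$ is connected, so it has an Euler tour, which visits each vertex twice. Let $H$ be the cycle of these $2n$ visits, with a chord between the two visits to each vertex. Consecutive visits are to different vertices, so $H$ is simple.

Given a set $Z$ of at most $q$ visits, delete their vertices from $G$. The visits to the remaining large component form a connected subset of $H-Z$ of size greater than $n$. Let $C(Z)$ be the component containing it. Any two such components intersect, so $C(Z')\subseteq C(Z)$ whenever $Z\subseteq Z'$. ∎

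**Proof of Proposition 3.2.** Choose $r_0\in C(\emptyset)$ and put $Y=X_{1_{r_0}}$. For a set $S$ of names, let $\lambda(S)$ be the union of their locations. Let $\mathcal P$ consist of all sets $\{(c,\varphi(c)):c\in S\}$ such that:

- $|S|\le k$;
- $\varphi:X_{1_r}\to Y$ is a location-preserving isomorphism for some $r\in C(\lambda(S))$.

This family contains $\emptyset$. It is closed under subsets because the components are nested. Since $r\notin\lambda(S)$, condition (T1) shows that $X_0$ and $X_{1_r}$ induce the same order on $S$. Each member is therefore a partial isomorphism from $X_0$ to $Y$.

Suppose $|S|<k$. For each location $L$, choose $r_L\in C(\lambda(S)\cup L)$. There is a path from $r_L$ to $r$ inside $C(\lambda(S))$. Applying (T2) along this path gives a location-preserving isomorphism $\theta_L:X_{1_{r_L}}\to X_{1_r}$ that fixes $S$ pointwise. Put

$$h(c)=\varphi\bigl(\theta_{\lambda(c)}(c)\bigr).$$

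For each $L$, this map permutes the names with location $L$, so it is a bijection. The isomorphism $\varphi\theta_{\lambda(c)}$ shows that adding $(c,h(c))$ gives a member of $\mathcal P$. ∎

**Verification of Example 3.3.**

*Surface.* The pair $(p_i,p_{i+1})$ determines $p\in P$, so the stated boundary of each octagon is a simple $8$-cycle. Every edge lies on two octagons. At each vertex, the two rim edges and the two rungs form four corners, one for each choice of a rim edge and a rung. The link is thus a $4$-cycle. The complex is connected, so it is a surface.

*Orientability.* Orient each octagon. Let $u_{i,\beta}(p)\in\mathbb F_2$ indicate whether octagon $(i,\beta)$ traverses rim edge $p$ from level $i$ to level $i+1$. These directions alternate around an octagon. Coherence along the rim edges therefore means that

$$u_{i,\beta}(p)=p_i+p_{i+1}+\beta+o_i\qquad\text{for some }o_i\in\mathbb F_2.$$

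Coherence along a rung at $(p,i+1)$ means that

$$u_{i,\beta}(p)=u_{i+1,\,\beta+\alpha+b_{i+1}}(p),\qquad\alpha=p_{i+1}+[i+1=0]\,b_*.$$

Since $p_0+p_1+p_2=0$, this reduces to $o_i+o_{i+1}=b_{i+1}+[i+1=0]\,b_*$. The three equations are solvable exactly when $b_0+b_1+b_2+b_*=0$, which is (1).

*Twists.* Locate the vertices and rim edges at $*$. Locate the rungs and octagons with first index $i$ at $i$. Condition (T1) is immediate from the definition. For (T2), use the following maps.

- For the edge $\{i,i+1\}$, add $1$ to $\beta$ in the rungs and octagons with first index $i$.
- For the edge $\{*,i\}$, translate $P$ by $e_0+e_i$, which is zero if $i=0$. Also add $1$ to $\alpha$ in the rungs of level $i$.

Substitution in the incidence rules shows that each map is an isomorphism after toggling $b$ at the two ends of the edge. Each moves only cells located at those ends. ∎

## C Regular Cell Manifolds

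**Proof of Theorem 4.1.** Apply Box 1 to a $4k$-robust chord graph with $n=O(k)$ chords.

**Step 1: $X_b$ is a regular complex.** Consider a cell of $\Sigma$ or of a hub. On its closure, each coordinate is zero, nonnegative, nonpositive or free, and at least one coordinate is of the middle two kinds. The closure is thus the spherical section of a closed convex cone that is not a linear subspace, so it is a ball. Its boundary is a union of cells of lower dimension.

The map $(x,z)\mapsto u$ sends the two parts $\{z=0\}$ and $\{x_{i_t}=0\}$ of $\partial Q^{\rm out}_{t,\varepsilon}$ onto the hemispheres $\varepsilon u_{i_t}\ge0$ and $\varepsilon u_{i_t}\le0$. It is a homeomorphism onto $S^{d-1}$.

At either end of a tube, the data recorded by a hub cell determine the index and sign of the last nonzero coordinate of $u$. Each cell of $\Sigma$ is therefore glued homeomorphically to a union of hub cells. Hence $X_b$ is regular. Each hub and each gate has $O(d)$ cells.

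**Step 2: $X_b$ is a manifold satisfying (1).** A half-tube is a collar on the boundary of a ball $Q$. Putting it in place of $Q$ amounts to deleting a smaller open ball from the interior of $Q$. A hub with its four half-tubes is thus a $d$-sphere with four holes. These pieces are glued along their boundary spheres, so $X_b$ is a closed connected manifold.

Orient piece $t$ by $o_t\in\{\pm1\}$ times the standard orientation of its sphere. A tube of gate $t$ identifies the boundaries of two balls by the linear map $(x,z)\mapsto(\tau^b_{t,\varepsilon}x,-z)$, which carries one ball onto the other. As in any connected sum, the orientations are compatible exactly when this map reverses them. This means

$$o_to_{t+1}=\det\tau^b_{t,\varepsilon}=(-1)^{b_t}.$$

These equations are solvable exactly when $\sum_tb_t=0$.

**Step 3: locations.** Give each cell of hub $t$ or gate $t$ the locations $t-1$ and $t$. If its recorded last nonzero coordinate belongs to a chord, add the smaller end of that chord. The width is at most three.

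The bit $b_t$ affects only incidences between cells of gate $t$ and cells of hub $t+1$. This proves (T1).

**Step 4: moving the twist.** Take diagonal sign matrices $g_t$ on $\mathbb R^I$ such that $g_t$ and $g_{t+1}$ have the same entry $\sigma_t$ at coordinate $i_t$. Map hub $t$ by $(x,z)\mapsto(g_tx,z)$. Map tube $\varepsilon$ of gate $t$ to tube $\sigma_t\varepsilon$ by $u\mapsto g_tu$.

These maps send cells to cells, preserve locations, and respect the gluing at end $0$. They respect the gluing at end $1$, and so give an isomorphism $X_b\to X_{b'}$, provided that

$$\tau^{b'}_{t,\sigma_t\varepsilon}\,g_t=g_{t+1}\,\tau^b_{t,\varepsilon}\qquad\text{for all }t,\varepsilon.\tag{2}$$

*A cycle edge $\{t-1,t\}$.* Let $g_t$ negate coordinate $0$, and let all other matrices be the identity. Then (2) holds with $b'=b+1_{t-1}+1_t$. Only cells of hub $t$ and gate $t$ move.

*A chord $a=\{t,t'\}$ with $t<t'$.* Negate $(a,1)$ in every hub. Also negate $(a,2)$ in hubs $t+1,\dots,t'$. Put $b'=b+1_t+1_{t'}$.

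At a gate other than $t,t'$, we have $\sigma=1$ and the two neighboring matrices are equal, so (2) holds. At gates $t$ and $t'$, we have $\sigma=-1$. On coordinate $(a,2)$, the change of $\varepsilon$ cancels the difference between the neighboring matrices. On coordinate $0$, it cancels the change of $b$. So (2) holds there too.

A cell moves under this map only if it lies in gate $t$ or $t'$, or records the sign of a coordinate of $a$. In either case its location contains an end of $a$. This proves (T2), and Proposition 3.2 gives the first assertion.

**Step 5: combinatorial complexes.** Modify Box 1 so that cells record the index and sign of the *first* nonzero coordinate as well as the last. In a hub, both refer to the remaining coordinates. If the first one belongs to a chord, add the smaller end of that chord to the location. Steps 1–4 still apply, now with width four and $O(kd^2)$ cells.

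Every closed cell of $\Sigma$ or of a hub is now the spherical section of the positive hull of its vertices, which are signed unit vectors. Suppose every vertex of $c$ is a vertex of $c'$. We show that $c\le c'$.

- *Both are hub cells.* The positive hull description gives $c\le c'$.
- *$c$ is a tube cell.* It has vertices at height $1/2$, so $c'$ lies in the same tube. These vertices show that the $\Sigma$-factor of $c$ is a face of that of $c'$. If $c$ reaches a hub, then $c'$ reaches the same hub. Hence $c\le c'$.
- *$c$ is a hub cell and $c'$ is a tube cell.* The vertices of $c$ lie in the ball $Q$ to whose boundary $c'$ is attached. Since $Q$ is cut out by a convex cone, $c\subseteq Q$, and hence $c\subseteq\partial Q$. The gluing map on $\partial Q$ is linear. It therefore sends $c$ into the positive hull of the images of its vertices, and so into the closed $\Sigma$-factor of $c'$.

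Thus $X_b$ is a CC. ∎

## D Triangulated Manifolds

**Lemma D.1.** *The complex of a wiring is a triangulated $d$-manifold. It is orientable if and only if there are signs $o_u$ with $o_uo_v=\operatorname{sgn}\tau_\eta$ for every edge $\eta:u\to v$.*

**Proof.** The listed simplices are closed under nonempty subsets, so they form a simplicial complex.

Call $\{(\eta,i):i\in F\}$ the *lid* of $\eta$. Take the tail simplices of $\eta$, its lid, and the proper faces of its tail port. Together they form a cross-polytope boundary with one facet removed, which is a piecewise linear ball with the same boundary as the port. The same holds at the head.

Replacing each port of $\Diamond_u$ by its ball gives a piecewise linear sphere $S_u$, in which the lids are pairwise disjoint facets. The complex of the wiring arises by deleting the lids and identifying the boundaries of the two copies of each lid. It is therefore a closed connected manifold.

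Order $F$. Each facet of $S_u$ has one vertex for each index in $F$. Here, on the head side of an edge, we give $(\eta,i)$ the index $\tau_\eta i$. An orientation assigns each facet a sign relative to this order, and it is coherent exactly when adjacent facets have opposite signs.

The facet $A$ of $\Diamond_u$ thus has sign $o_u(-1)^{|A|}$ for some $o_u\in\{\pm1\}$. A tail facet with $m$ new vertices then has sign $-o_u(-1)^{|p_\eta|+m}$. Relative to the indexing $(\eta,i)\mapsto i$, the two copies of the lid have signs

$$-o_u(-1)^{|p_\eta|+|F|}\qquad\text{and}\qquad-\operatorname{sgn}(\tau_\eta)\,o_v(-1)^{|q_\eta|+|F|}.$$

The gluing is coherent exactly when these signs are opposite. Since $|p_\eta|+|q_\eta|$ is odd, this is the stated condition. ∎

**Proof of Theorem 5.1.** Apply Box 3 with the odd number $s=9^{k-1}+2$ and $|F|=d+1$.

**Step 1: $X_b$ is a manifold satisfying (1).** The two trees at a hub use different chords, so their ports there are distinct. Ports at the other nodes are distinct by construction. Each edge has odd total port size, because $s$ is odd. Lemma D.1 therefore applies.

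Call $h_t$ together with its two trees *cluster $t$*. Tree edges have sign $1$, so the signs $o_u$ must be constant on each cluster. Every bridge of gate $t$ has sign

$$\operatorname{sgn}(\pi)\cdot\operatorname{sgn}(\pi)(-1)^{b_t}=(-1)^{b_t}.$$

This gives (1). The wiring has $O(n\cdot s!)$ nodes and edges, each contributing $O(3^d)$ simplices. The total is $2^{O(d\log d)}$.

**Step 2: names and locations.** Name a simplex by its node or edge, its side if it has one, and its pair $(A,B)$. The set of names does not depend on $b$. Give location $\{t\}$ to the simplices of $h_t$, and to those of the edges and non-root nodes of gate $t$.

The bit $b_t$ affects only which simplices of the right leaves of gate $t$ are faces of the head simplices of its bridges. This proves (T1).

**Step 3: isomorphisms.** Take an automorphism $u\mapsto u'$, $\eta\mapsto\eta'$ of the directed graph of the wiring, and permutations $g_u$ of $F$. Suppose that every edge $\eta:u\to v$ satisfies

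$$g_up_\eta=p_{\eta'},\qquad g_vq_\eta=q_{\eta'},\qquad\tau^{b'}_{\eta'}\,g_u=g_v\,\tau^b_\eta.\tag{3}$$

Then the vertex maps $(u,i,\delta)\mapsto(u',g_ui,\delta)$ and $(\eta,i)\mapsto(\eta',g_ui)$ define an isomorphism $X_b\to X_{b'}$. On names it replaces $(A,B)$ by $(g_uA,g_uB)$, where $u$ is the node of the simplex or the tail of its edge.

**Step 4: a cycle edge $\{t-1,t\}$.** Use the identity automorphism. Let $g_u$ exchange $+$ and $-$ on cluster $t$, and let it be the identity elsewhere. All ports are invariant, and (3) holds with $b'=b+1_{t-1}+1_t$. Only simplices located at $t-1$ or $t$ move.

**Step 5: a chord $a=\{t,t'\}$ with $t<t'$.** Suppose we are given at most $k-1$ simplices, none located at $t$ or $t'$. Each one partitions $F$ into $A$, $B$ and the rest. For $j\in[s]$, record the parts containing $(a,1,j)$ and $(a,2,j)$ in each of these partitions. There are at most $9^{k-1}<s$ possible records, so two indices have the same record. Let $\gamma$ be their transposition.

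Apply $\gamma$ letter by letter to the words of gates $t$ and $t'$, and fix all other nodes. In these two gates, bridge $\pi$ goes to bridge $\gamma\pi$. Let every $g_u$ act by $\gamma$ on $\{a\}\times\{1\}\times[s]$. On clusters $t+1,\dots,t'$, let it also act by $\gamma$ on $\{a\}\times\{2\}\times[s]$. It fixes everything else. Put $b'=b+1_t+1_{t'}$.

The port conditions in (3) hold by construction. We check the last condition.

- On a tree edge, $g_u=g_v$ and $\tau$ is the identity.
- On a bridge of a gate other than $t,t'$, we have $g_u=g_v$, and their support is disjoint from that of $\tau$.
- On a bridge of gate $t$, the condition on the second block of $a$ reads $(\gamma\pi)\circ\mathrm{id}=\gamma\circ\pi$.
- On a bridge of gate $t'$, it reads $(\gamma\pi)^{-1}\circ\gamma=\mathrm{id}\circ\pi^{-1}$.
- In both of these gates, the two sides act by $\gamma$ on the first block. They agree on $\{+,-\}$, because the sign of $\pi$ and the bit of $b$ both change.

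We obtain a location-preserving isomorphism $X_b\to X_{b'}$. It fixes the node or edge of each given simplex, since none is located at $t$ or $t'$. It fixes their sets $A$ and $B$ by the choice of $\gamma$.

This proves (T2). The family has width one, so Proposition 3.2 completes the proof. ∎

## E Upper Bounds

Fix a $k$-system $\mathcal P$ between $X$ and $Y$. Take $p\in\mathcal P$ with $|p|\le k-2$, and a bijection $h$ for $p$. Call $x\in X$ and $y\in Y$ *partners* if $p\cup\{(x,y)\}\in\mathcal P$. Call $x$ *pinned* if it is the only partner of $h(x)$.

**Lemma E.1.**

1. *The cells of $X$ occurring in $p$ are pinned, and $h$ agrees with $p$ on them.*
2. *The map $h$ preserves and reflects $\le$ on pinned cells.*
3. *A cell is pinned if it is the only cell of $X$ with its rank and its relations $=,\le,\ge$ to some set of pinned cells.*

**Proof.** The first claim follows because positions preserve and reflect equality.

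Let $x,y$ be partners and let $c$ be pinned. Take a bijection $h'$ for $p\cup\{(x,y)\}$. By closure under subsets, $h'^{-1}(h(c))$ is a partner of $h(c)$, so it equals $c$. Hence $x$ has the same relations to $c$ as $y$ has to $h(c)$.

Taking $y=h(x)$ gives the second claim. It also follows that any two partners of $y$ have the same rank and the same relations to all pinned cells. This gives the third. ∎

**Proof of Theorem 6.1.** Suppose all cells of some flag are pinned. The unique replacement for any one of them is then pinned by Lemma E.1(3). The flags are connected by replacements, so all cells are pinned and $h$ is an isomorphism.

Any $k-2$ cells of $X$ can be put into a position by the extension property. In the first three cases it therefore suffices to pin a flag using at most $k-2$ cells.

*Case 1.* Use the $d+1$ cells of a flag.

*Case 2.* Number the vertices of a facet $1,\dots,d+1$, and write these numbers with $\ell=\lceil\log_2(d+2)\rceil$ bits. For each bit, use the face spanned by the vertices having that bit equal to one. The vertices of the facet have distinct nonzero patterns of incidence with these $\ell$ faces. All other vertices have the zero pattern. So the vertices of the facet are pinned. Each face of the facet is determined by its rank and its vertices, so it is pinned too.

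*Case 3.* Some face has at least three sides. Otherwise the numbers of edges and faces would be equal, so $\chi(X)\ge2$ and $X$ would be a sphere.

Such a face $f$ has a vertex $v$ of degree at least three. Otherwise a single second face would lie across all edges of $f$, and the two faces would form a sphere.

Use the two edges $e,e'$ of $f$ at $v$. The boundary of $f$ is a simple cycle of length at least three, so $v$ is their only common vertex. Any face containing both edges has a corner between them at $v$. The link of $v$ is a cycle of length at least three, so there is only one such corner. Hence $v$ and $f$ are pinned, and $v<e<f$ is a pinned flag.

*Case 4.* Call a rank *thin* if it has at most $\sqrt N$ cells in $X$. We include the empty ranks $-1$ and $d+1$. Fewer than $\sqrt N$ ranks are not thin.

Fix a flag $\Phi$, and let $i<j$ be consecutive thin ranks. Suppose we have a position whose cells in $X$ are exactly those of rank $i$. Extend it by all cells of rank $j$ and by the cells of $\Phi$ with ranks strictly between $i$ and $j$. The result has size at most $3\sqrt N\le k-2$.

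Follow any sequence of replacements starting from $\Phi$. We claim that the cells of ranks $i,\dots,j$ in the current flag are always pinned. This holds for $\Phi$. A new cell of rank $i$ or $j$ occurs in the position. A new cell of a rank strictly between them is determined by its pinned neighbors in the flag and by the cell it replaces. Other replacements do not affect these ranks.

Thus all cells of ranks $i,\dots,j$ are pinned. The bijection $h$ is an isomorphism on these ranks and agrees with the position. Now discard all pairs outside rank $j$, and continue with the next thin rank.

Starting from the empty position at rank $-1$, we obtain isomorphisms of consecutive pieces that agree on their shared ranks. Their union is a bijection that preserves and reflects incidence between consecutive ranks. These incidences generate the face order of a regular complex, so $X\cong Y$. ∎
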